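# Folding Depth into a Square Root: On the Width of Looped Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped transformers gain depth by reusing one block, and they can simulate any non-looped transformer of the same depth. The known simulations need a block whose width is linear in the number of distinct layers. We show that the correct cost is the square root. Every $L$-layer transformer of width $w$ is simulated exactly, on all real inputs, by one layer of width $O(w\sqrt L)$ that is looped $L$ times and has the same number of heads. No dummy token or bound on the activations is needed. We then extend the result to narrow attention heads, and to models with only $R$ distinct layers, where $5L$ loops reduce the blow-up to $O(\sqrt R)$. Finally, we prove matching lower bounds that hold for any number of loops, even if the simulation only has to be arbitrarily accurate.

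## 1 Introduction

Depth helps transformers reason, and looping provides depth without new parameters (Dehghani et al., 2019; Saunshi et al., 2025). However, a looped model must use the same weights at every step. How much wider must the shared layer be to make up for this?

Saunshi et al. (2025, Theorem 5.2) simulate an $L$-layer transformer with $R$ distinct layers by one layer looped $L$ times. Their layer has $R$ times as many heads, and $R$ times as many MLP neurons plus $O(L)$ more. It also needs a dummy token and bounded activations. Xie et al. (2026, Theorem 1) remove both requirements and keep the number of heads fixed, but enlarge the dimension from $d$ to $(L+1)d+L$. Both constructions reserve separate neurons or coordinates for each distinct layer, so the width grows linearly. This turns out to be unnecessary.

> *Claim 1: One layer of width $O(w\sqrt L)$, looped $L$ times, can compute exactly what $L$ distinct layers of width $w$ compute*

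A square matrix of side $w\sqrt L$ has room for $L$ blocks of size $w\times w$. The difficulty is that blocks in the same row or column interfere. If the depth is to stay the same, only one ReLU stage per loop is available to remove the interference, and that stage must also evaluate the target's MLP.

Practical heads are much narrower than the embedding, and packing low-rank blocks together usually destroys their low rank. We address this with a matrix completion argument. We also treat targets that reuse layers in an arbitrary order.

> *Claim 2: The square-root saving extends to narrow heads and to repeated layers*

Since looped transformers can run programs (Giannou et al., 2023), one might expect extra loops to shrink the block further. Our last claim rules this out.

> *Claim 3: No number of loops beats the square root*

Our contributions are as follows; Table 1 compares them with earlier work.

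- In Section 2.2 we give an exact simulation of width $O(w\sqrt L)$ that preserves depth and head count.
- In Section 2.3 we keep the heads narrow, and trade embedding size against MLP size.
- In Section 2.4 we make the size of the block independent of $L$.
- In Section 2.5 we prove that the square root and the trade-off are optimal.

**Table 1.** One-layer simulations of a target with embedding size $d$, MLP dimension $d_{\rm FF}$, and $H$ heads of dimension $k$. Here $w=\max(d,d_{\rm FF},k)$ and $\bar w=\max(d,d_{\rm FF},Hk)$.

| Result | Loops | Embedding | MLP | Heads × dimension | Guarantee |
|---|---|---|---|---|---|
| Saunshi et al. | $L$ | $d+R+2$ | $Rd_{\rm FF}+O(L)$ | $RH\times k$ | strings, with a dummy token |
| Xie et al. ($d=d_{\rm FF}=k$) | $L$ | $(L+1)d+L$ | $O(Ld)$ | $H\times O(Ld)$ | all real inputs |
| **Theorem 2.1** | $L$ | $O(w\sqrt L)$ | $O(w\sqrt L)$ | $H\times O(w\sqrt L)$ | all real inputs |
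| Theorem 2.2(i) | $L$ | $O(\bar w\sqrt L)$ | $\bar wL^{1/2+o(1)}$ | $H\times O(k\sqrt L)$ | all real inputs |
| Theorem 2.2(ii) | $L$ | $O(\bar w\sqrt L)$ | $O(\bar w\sqrt L)$ | $H\times O(k\sqrt L)$ | strings, to any accuracy |
| Theorem 2.3(ii) | $5L$ | $O(\bar w\sqrt R)$ | $O(\bar w\sqrt R)$ | $H\times k$ | strings |

## 2 Theoretical analysis of the width of looped models

### 2.1 Preliminaries and notations

We use the architecture of Saunshi et al. (2025), recalled in Appendix A.1, with exact real arithmetic as in Xie et al. (2026). A layer is a map $(\mathsf{id}+\mathsf{FF})\circ(\mathsf{id}+\mathsf{MHA})$, and a block $\mathsf{TB}$ is a composition of layers.

A model has embedding size $d$, MLP dimension $d_{\rm FF}$, and $H$ heads of dimension $k$. Its *width* is $w=\max(d,d_{\rm FF},k)$, and its *total width* is $\bar w=\max(d,d_{\rm FF},Hk)$. Inputs are strings of length at most $n_{\max}$ over a finite vocabulary $\mathcal V$. All hidden constants are absolute.

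**Definition 2.1 (Looped transformer).** A block with $B$ layers and a loop count $T$ define the $(B\otimes T)$ looped transformer $p_{\theta,T}=\mathsf{OUTPUT}\circ\mathsf{TB}^T\circ\mathsf{EMBED}$. The non-looped model $p_\theta$ is the case $T=1$.

**Definition 2.2 (Simulation).** Let the target $p_\theta$ have block $\mathsf{TB}$, and let $p_{\theta',T}$ have block $\mathsf{TB}'$.

- The looped model *simulates* the target if $p_{\theta',T}=p_\theta$ on all strings.
- It *strongly simulates* the target if $\pi\circ(\mathsf{TB}')^T\circ\iota=\mathsf{TB}$ on $(\mathbb R^d)^n$ for every $n$, for some position-wise affine map $\iota$ and linear map $\pi$. Absorbing these maps into the embedding and output layers gives a simulation.
- An architecture, meaning fixed sizes and a fixed $T$, simulates the target *in the limit* if for every $\varepsilon>0$ some choice of its weights matches all output probabilities to within $\varepsilon$.

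### 2.2 Looped models need only square-root width

Our main result is the following.

**Theorem 2.1.** Let $N=4\lceil\sqrt L\rceil(2d+d_{\rm FF}+1)$. Every $L$-layer transformer with $H$ heads is strongly simulated by a $(1\otimes L)$ looped transformer with embedding size $2N$, MLP dimension $5N$, and $H$ heads of dimension $N$. If the target's weights are $s$-bit fixed-point numbers, the simulator's weights need $O(s+\log(wL))$ bits.

The bound on the bit length shows that the saving does not come from storing many weights in the digits of one number. The proof is in Appendix A.2.1 and rests on three ideas.

- (Two addresses) We keep two copies of the state, in two banks of $O(\sqrt L)$ slots. The pair of occupied slots identifies the current layer. Queries read one bank and keys read the other, so the pair selects one block of the shared attention matrix.
- (Crossed updates) Each copy is computed from the copy in the opposite bank. Every update therefore uses a block that belongs to a single layer.
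- (Gating by position) We record the state just after the ReLU, where it is nonnegative. Fixed negative weights then suppress all interference, however large the input. The location of the state also serves as the layer counter.

### 2.3 Looped models can keep their heads narrow

When $k\ll d$, Theorem 2.1 enlarges the heads by more than $\sqrt L$. The next result avoids this.

**Theorem 2.2.** Fix an $L$-layer target and an integer $1\le S\le\sqrt L$. Consider $(1\otimes L)$ looped transformers with embedding size $O(S\bar w)$ and $H$ heads of dimension $O(Sk)$.

(i) MLP dimension $O(e^{c\sqrt{\log S}}L\bar w/S)$ suffices for strong simulation, where $c$ is an absolute constant.

(ii) MLP dimension $O(L\bar w/S)$ suffices for simulation in the limit.

For a target with the usual proportions $d\asymp d_{\rm FF}\asymp Hk$, the block in (ii) has $O(Ld^2)$ parameters, counting zeros. This matches the target up to a constant factor. The proof is in Appendix A.2.2.

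### 2.4 Looped models can exploit repeated layers

**Theorem 2.3.** Let the target have $L$ layers, of which at most $R$ are distinct. It is simulated by each of the following:

(i) a $(1\otimes L)$ model with embedding size $(R+1)d+3$, MLP dimension $O(R(d+d_{\rm FF}))$, and $RH$ heads of dimension $k$;

(ii) for any integer $1\le S\le\sqrt R$, a $(1\otimes5L)$ model with embedding size $O(S\bar w)$, MLP dimension $O(R\bar w/S)$, and $H$ heads of dimension $k$.

Part (i) removes the dummy token and the $O(L)$ term from the total width $O(R\bar w+L)$ of Saunshi et al. (2025). Part (ii) reaches total width $O(\bar w\sqrt R)$ while keeping both the number and the dimension of the heads. Both parts store the order of the layers in one coordinate with $O(L\log(2R))$ bits. See Appendix A.2.3.

### 2.5 More loops cannot beat the square root

Different weights can compute the same function, so a lower bound requires targets whose parameters are visible in their outputs. We build such targets with a small vocabulary and short inputs.

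**Theorem 2.4.** Let $d\ge4$, $k\le d$ and $3\le R\le L$. There is an $L$-layer transformer with sizes $d,d_{\rm FF},H,k$, at most $R$ distinct layers, and
$$|\mathcal V|+n_{\max}=O\big(d+\log(R(H+d_{\rm FF}))\big),$$
with the following property. Every looped transformer that simulates it, even in the limit and with any number of loops, has at least $(R-2)\,d\,(Hk+d_{\rm FF})/50$ parameters.

**Corollary 2.5.** For any number of loops, a one-layer simulator satisfies the following bounds in the worst case.

(i) If it has $O(H)$ heads, its width is $\Omega(w\sqrt R)$.

(ii) With any number of heads, its embedding size $d'$ and total width $\bar w'$ satisfy $d'\bar w'=\Omega(R\bar w^2)$. In particular, $\bar w'=\Omega(\bar w\sqrt R)$.

Taking $R=L$ shows that Theorem 2.1 is optimal up to a constant factor. So are Theorems 2.2(ii) and 2.3(ii), for every $S$. Part (ii) also shows that total width $O(\bar w\sqrt R)$ forces an embedding as large as ours. The proofs are in Appendix A.2.4.

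## 3 Related work

Sharing transformer weights across depth goes back to Dehghani et al. (2019) and Lan et al. (2020). Giannou et al. (2023) and Merrill and Sabharwal (2025) study the algorithms that such models can run. We ask instead what it costs to reproduce a given network.

The closest results are those of Saunshi et al. (2025) and Xie et al. (2026) in Table 1. Earlier, Bai et al. (2019) tied the weights of a feedforward network by concatenating its layers, which also costs linear width. Liu et al. (2026) freeze the simulator's internal weights and encode an attention-only target in the embedding. For this harder task they use dimension linear in $L$ for one head, and exponential in $L$ for several.

A square-root law is known for finite automata: threshold networks with $O(\sqrt m)$ neurons simulate $m$ states (Horne and Hush, 1993; Indyk, 1995). Splitting an address into two halves is familiar from that setting. Here the addressed objects are real-valued attention layers, and Theorem 2.1 allows no delay.

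We also borrow several tools. Lemma A.4 adapts the use of progression-free sets by Ruzsa and Szemerédi (1978), and the quadratic weights with which Strassen (1987) degenerates matrix multiplication to a diagonal tensor. Lemma A.5 combines the neuron gating of Saunshi et al. (2025) with the stack encoding of Siegelmann and Sontag (1995).

## 4 Conclusions, limitations and future work

Tying all $L$ layers of a transformer costs a factor of $\Theta(\sqrt L)$ in width, and this is achievable exactly at the original depth.

The results concern expressivity and are asymptotic; we have not optimized the constants. They assume ReLU activations, no layer normalization, and exact arithmetic. In particular, we do not model the per-operation rounding used in the appendix of Saunshi et al. (2025). The weights in Theorem 2.2(ii) grow as the error shrinks.

Two gaps remain. We do not know whether the factor $e^{c\sqrt{\log S}}$ in Theorem 2.2(i) is necessary. Also, when $R\ll L$ and exactly $L$ loops are allowed, our bounds only place the blow-up in total width between $\sqrt R$ and $\min(R,L^{1/2+o(1)})$.

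## A Theoretical results

### A.1 Detailed notations

A head has matrices $W_Q,W_K,W_V,W_O\in\mathbb R^{k\times d}$. At position $i$ it outputs
$$\sum_{i'\le i}\alpha_{ii'}W_O^\top W_Vx_{i'},\qquad(\alpha_{ii'})_{i'\le i}=\operatorname{softmax}\big((x_i^\top W_Q^\top W_Kx_{i'})_{i'\le i}\big).$$
Thus a head is specified by two arbitrary $d\times d$ matrices of rank at most $k$. The map $\mathsf{MHA}$ sums $H$ heads, and $\mathsf{FF}(x)=W_2\operatorname{relu}(W_1x+\beta_1)+\beta_2$. The map $\mathsf{EMBED}$ adds token and position embeddings, and $\mathsf{OUTPUT}$ applies a linear map and a softmax at the last position.

We write $e_g$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. Between vectors or matrices, $\otimes$ is the Kronecker product. Two neurons can carry any linear form, since $z=\operatorname{relu}(z)-\operatorname{relu}(-z)$.

**Definition A.1 (Plain layer).** A plain layer on $\mathbb R^p$ has $p\times p$ matrices $A_1,\dots,A_H$ and $B_0,\dots,B_H$. It maps a sequence $(u_i)$ to
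$$u_i'=\operatorname{relu}\Big(\sum_{h=0}^H\sum_{i'\le i}\alpha^h_{ii'}B_hu_{i'}\Big).$$
Here $\alpha^0_{ii'}=1[i=i']$, and for $h\ge1$ the weights $\alpha^h_{ii'}$ are the softmax of the logits $u_i^\top A_hu_{i'}$.

### A.2 Proofs

#### A.2.1 Looped models need only square-root width

We first translate between transformer layers and plain layers. Let $x_i^l$ be the target's state at position $i$ after $l$ layers.

**Lemma A.1.** Let $p=2d+d_{\rm FF}+1$. There are plain layers $(A_h^l,B_h^l)$ on $\mathbb R^p$, for $0\le l<L$, and matrices $P_0,\dots,P_L$ with the following properties.

- Starting from $u_i^0=(x_i^0,0,0,1)$, the states satisfy $x_i^l=P_lu_i^l$ and have last coordinate $1$.
- For $h\ge1$, the matrices $A^l_h$ and $B^l_h$ have rank at most $k$. The matrix $B_0^l$ has rank at most $d+1$.

*Proof.* Put $P_0=[I,0,0,0]$. Using the weights of layer $l$, define
$$E_lx=(x,-x,W_1x,0),\qquad f_l=(0,0,\beta_1,1),\qquad P_{l+1}=[I,-I,W_2,\beta_2].$$
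Using the weights of its $h$-th head, set
$$A_h^l=P_l^\top W_Q^\top W_KP_l,\qquad B_h^l=E_lW_O^\top W_VP_l,\qquad B_0^l=E_lP_l+f_le_p^\top.$$
The rank bounds are immediate.

Suppose the first property holds at step $l$. Then the logits agree with the target's. The pre-activation is $E_lz_i+f_l$, where $z_i$ is the target's state after attention. Hence
$$u_i^{l+1}=\big(\operatorname{relu}(z_i),\ \operatorname{relu}(-z_i),\ \operatorname{relu}(W_1z_i+\beta_1),\ 1\big),$$
and $P_{l+1}u_i^{l+1}=z_i+\mathsf{FF}(z_i)=x_i^{l+1}$. ∎

**Lemma A.2.** Let $\Phi$ be a plain layer on $\mathbb R^N$, and let $P\in\mathbb R^{d\times N}$. There are an $H$-head transformer layer $\Psi$ and linear maps $\iota,\pi$ with $\pi\circ\Psi^T\circ\iota=P\circ\Phi^T$ for all $T$. Either of the following sizes can be achieved.

(i) Embedding size $2N$, MLP dimension $5N$, and head dimension $N$.

(ii) Embedding size $D\le4H\kappa+\kappa_0+d$, MLP dimension $N+2D$, and head dimension $\kappa$. Here $\kappa$ bounds the ranks of $A_h,B_h$ for $h\ge1$, and $\kappa_0$ bounds the rank of $B_0$.

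*Proof.* Choose $\Pi$ with orthonormal rows whose span contains the rows of $P$, $B_0$, and all $A_h,A_h^\top,B_h$. Choose $\Lambda$ with orthonormal columns whose span contains the columns of $B_1,\dots,B_H$. For (i), take both to be the identity. For (ii), take both as small as possible.

Represent $U\in\mathbb R^N$ by $(y,o)=\iota U=(\Pi U,0)$. Head $h$ applies the bilinear form $\Pi A_h\Pi^\top$ to $y$, and writes the values $\Lambda^\top B_h\Pi^\top y$ to $o$. Its logits equal those of $\Phi$, so after attention
$$\Lambda o_i=\sum_{h\ge1}\sum_{i'\le i}\alpha^h_{ii'}B_hU_{i'}.$$
The MLP computes $U'=\operatorname{relu}(B_0\Pi^\top y+\Lambda o)$ with $N$ neurons, and carries $(y,o)$ with two neurons per coordinate. It outputs $(\Pi U',0)-(y,o)$, so the new state is $\iota U'$. Finally, take $\pi(y,o)=P\Pi^\top y$. ∎

It remains to pack $L$ plain layers into one. Fix distinct integers $t_0,\dots,t_{J-1}\in\{0,\dots,S-1\}$ and positive scales $\sigma_0,\dots,\sigma_{J-1}$. Put $m=\lceil L/J\rceil$. We use $J+2m+S$ *slots*, each a copy of $\mathbb R^p$:
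$$Z_0,\dots,Z_J,\qquad X_1,\dots,X_m,\qquad Y_1,\dots,Y_{m+S-1}.$$
Write each time $0\le l\le J(m+1)$ as $l=j(m+1)+a$ with $0\le a\le m$. When $a\ge1$, put $b=a+t_j$. The *address* of time $l$ is
$$c_l=\begin{cases}e_{Z_j},&a=0,\\ e_{X_a}+\sigma_je_{Y_b},&a\ge1.\end{cases}$$
Set $A_h^l=B_h^l=0$ for $l\ge L$.

**Definition A.2 (Packing).** A packing is a family of block matrices $\hat A_h,\hat B_h$ whose rows and columns are indexed by slots. For each $l<J(m+1)$, the following blocks are prescribed.

| Case | Block of $\hat A_h$ | Blocks of $\hat B_h$ |
|---|---|---|
| $a=0$ | $(Z_j,Z_j):A_h^l$ | $(X_1,Z_j):B_h^l$ and $(Y_{1+t_j},Z_j):\sigma_jB_h^l$ |
| $0<a<m$ | $(X_a,Y_b):\sigma_j^{-1}A_h^l$ | $(X_{a+1},Y_b):\sigma_j^{-1}B_h^l$ and $(Y_{b+1},X_a):\sigma_jB_h^l$ |
| $a=m$ | $(X_m,Y_b):\sigma_j^{-1}A_h^l$ | $(Z_{j+1},X_m):B_h^l$ |

The other $X\times Y$ blocks of $\hat A_h$ are arbitrary, as are the other $X\times Y$ and $Y\times X$ blocks of $\hat B_h$. All remaining blocks are zero.

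No block is prescribed twice, because $(a,b)$ determines $t_j$ and hence $l$.

Next, define a scalar matrix $\Gamma$, indexed by slots, by
$$\Gamma(X_{a'},X_a)=-(a'-a-1)^2,$$
$$\Gamma(Y_{b'},X_a)=-1[a=m],\qquad\Gamma(Y_{b'},Y_b)=-(b'-b-1)^2,$$
$$\Gamma(Z_{j+1},X_a)=-1[a\ne m],\qquad\Gamma(Z_{j+1},Y_b)=-(b-m-t_j)^2,$$
with all other entries zero. In these formulas the indices range freely. Each quadratic part has rank at most 3 and each indicator part has rank at most 1. Thus $\operatorname{rank}\Gamma\le11$.

**Lemma A.3 (Routing).** Fix a packing. For all sufficiently large $K$, the plain layer with matrices $\hat A_h$ and $\hat B_h+K\,\Gamma\otimes\mathbf 1\mathbf 1^\top$ maps $(c_l\otimes u_i^l)_i$ to $(c_{l+1}\otimes u_i^{l+1})_i$, for every $l<L$ and every real input. If all $\sigma_j=1$, it suffices that $K$ bound the absolute values of the entries of all $\hat B_h$.

*Proof.* By the table,
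$$(c_l\otimes u)^\top\hat A_h(c_l\otimes u')=u^\top A_h^lu',$$
so the attention weights are those of layer $l$.

Suppose first that $a=0$. Then $\Gamma c_l=0$ and $\hat B_h(c_l\otimes u)=c_{l+1}\otimes B_h^lu$. The claim follows from positive homogeneity of the ReLU. This case covers $l=0$, the only time at which $u_i^l$ can have negative coordinates.

Now let $a\ge1$, so that $u_i^l\ge0$. Every coordinate of $\Gamma c_l$ is nonpositive. By the definition of $\Gamma$:

- coordinate $X_{a'}$ vanishes exactly when $a'=a+1$;
- coordinate $Y_{b'}$ vanishes exactly when $a<m$ and $b'=b+1$;
- coordinate $Z_{j'+1}$ vanishes exactly when $a=m$ and $j'=j$.

The slot $Z_0$ never receives any input. Among the other slots, $\Gamma c_l$ therefore vanishes exactly on the support of $c_{l+1}$.

Slot $g$ of the $h$-th value vector at position $i'$ is $M_{g,h}u^l_{i'}$, where
$$M_{g,h}=\hat B_h(g,X_a)+\sigma_j\hat B_h(g,Y_b)+K(\Gamma c_l)_g\mathbf 1\mathbf 1^\top.$$
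On the support of $c_{l+1}$, the table gives $M_{g,h}=(c_{l+1})_gB_h^l$. Such a slot outputs $(c_{l+1})_gu_i^{l+1}$, as required.

Off the support, $M_{g,h}$ is entrywise nonpositive once $K$ exceeds a threshold that depends only on the packing and the scales. Both the states and the attention weights are nonnegative. The pre-activation is therefore nonpositive, and the slot outputs zero.

For the last statement, at most one of the two blocks of $\hat B_h$ in $M_{g,h}$ is nonzero. When $\sigma_j=1$, every negative coordinate of $\Gamma c_l$ is at most $-1$. ∎

*Proof of Theorem 2.1.* Take $J=S=\lceil\sqrt L\rceil$, $t_j=j$ and $\sigma_j=1$, and set the arbitrary blocks to zero. Since $m\le\lceil\sqrt L\rceil$, there are at most $4\lceil\sqrt L\rceil$ slots. Their total dimension is at most $N$.

Embed $x$ as $e_{Z_0}\otimes(x,0,0,1)$, which is affine in $x$. By Lemma A.3, the state after $L$ steps is $c_L\otimes u_i^L$. Reading its occupied $X$ or $Z$ slot and applying $P_L$ gives $x_i^L$. Lemma A.2(i) now yields the looped transformer.

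In that lemma $\Pi=\Lambda=I$, and each attention matrix can be factored as itself times the identity. Every entry of the packing is a sum of $\operatorname{poly}(w)$ products of at most four target weights. The entries of $\Gamma$ are integers of size $O(L)$. Choosing $K$ to be the least integer bounding the entries of the $\hat B_h$ gives the stated bit length. ∎

The proof never uses the causal mask. It also applies when the MLP has no skip connection: replace $I,-I$ by zeros in $P_{l+1}$, and omit the term $-(y,o)$ in Lemma A.2. Hence Theorem 2.1 also holds for the architecture of Xie et al. (2026).

#### A.2.2 Looped models can keep their heads narrow

We choose the arbitrary blocks of the packing so as to reduce its rank. Let $\mathcal T=\{t_0,\dots,t_{J-1}\}$ and $\mathcal E=\{(a,b):1\le a\le m,\ b-a\in\mathcal T\}$.

**Lemma A.4 (Completion).** Let $M_{ab}$, for $(a,b)\in\mathcal E$, be $p\times p$ matrices of rank at most $r$.

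(i) If $\mathcal T$ has no nontrivial three-term arithmetic progression, some block matrix of rank at most $2Sr$ has block $M_{ab}$ at every $(a,b)\in\mathcal E$.

(ii) For any $\mathcal T$, either sign, and $\delta\in(0,1]$, some block matrix of rank at most $2Sr$ has block $\delta^{\pm2(b-a)^2}M_{ab}(\delta)$ at every $(a,b)\in\mathcal E$, where $M_{ab}(\delta)\to M_{ab}$ as $\delta\to0$.

*Proof.* Factor $M_{ab}=F_{ab}G_{ab}$ with inner dimension $r$, and set $F_{ab}=0$, $G_{ab}=0$ outside $\mathcal E$. Consider the matrix whose $(a,b)$ block is
$$\sum_{\rho\in\mathbb Z/2S}\Big(\sum_{b':\,a+b'\equiv\rho}\delta^{(b'-a)^2}F_{ab'}\Big)\Big(\sum_{a':\,a'+b\equiv\rho}\delta^{(b-a')^2}G_{a'b}\Big).$$
For each $\rho$, the first factor depends only on $a$ and the second only on $b$. So the rank is at most $2Sr$.

Let $(a,b)\in\mathcal E$ and $t=b-a$. A nonzero term has $b'-b\equiv a'-a\pmod{2S}$. Both differences have absolute value less than $S$, so they equal a common integer $z$. The block is therefore
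$$\delta^{2t^2}\sum_z\delta^{2z^2}F_{a,b+z}G_{a+z,b}.$$
This proves (ii) with the plus sign. A nonzero term also requires $t-z,t,t+z\in\mathcal T$, so taking $\delta=1$ proves (i).

For the minus sign, use the matrix with blocks
$$\sum_{t'\in\mathcal T}\big(\delta^{t'^2+4at'}F_{a,a+t'}\big)\big(\delta^{t'^2-4bt'}G_{b-t',b}\big).$$
Its rank is at most $Sr$. The total exponent of a term is $2(t'-t)^2-2t^2$, and the term $t'=t$ equals $\delta^{-2t^2}M_{ab}$. ∎

*Proof of Theorem 2.2.* Three families of prescribed blocks connect the banks $X$ and $Y$: one in $\hat A_h$ and two in $\hat B_h$. After shifting an index and transposing if necessary, each is indexed by a subset of $\mathcal E$. We extend it by zeros to $\mathcal E$ and complete it by Lemma A.4.

At most $3J$ further blocks of any one matrix involve a $Z$ slot. Including the term in $\Gamma$, each matrix thus has rank at most $7Sr+11$. Here $r=k$ for $h\ge1$, and $r=d+1$ for $h=0$.

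Since $J\le S\le\sqrt L$, there are $O(L/J)$ slots. Lemma A.2(ii) gives head dimension $O(Sk)$, embedding size $O(S\bar w)$, and MLP dimension $O(L\bar w/J)$. It remains to choose $\mathcal T$ and check correctness.

(i) Behrend (1946) showed that $\{0,\dots,S-1\}$ contains a set of size at least $Se^{-c\sqrt{\log S}}$ with no nontrivial three-term progression. Take this set as $\mathcal T$, with all $\sigma_j=1$. Lemma A.4(i) gives an exact packing, and Lemma A.3 applies as before.

(ii) Take $\mathcal T=\{0,\dots,S-1\}$ and $\sigma_j=\delta^{2t_j^2}$. Lemma A.4(ii) gives the blocks of Definition A.2, except that occurrences of $A_h^l$ and $B_h^l$ are replaced by matrices converging to them as $\delta\to0$.

Consider an auxiliary run that omits $\Gamma$ and instead zeroes all slots outside the support of $c_{l+1}$ after step $l$. Its state at a given position and time is either
$$e_{Z_j}\otimes\tilde u\qquad\text{or}\qquad e_{X_a}\otimes\tilde u+\sigma_je_{Y_b}\otimes\tilde u'.$$
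The factors $\sigma_j$ cancel in the logits and in the updates of $\tilde u,\tilde u'$. By continuity and induction on $l$, both vectors converge to $u_i^l$ as $\delta\to0$. There are finitely many strings. We can therefore fix $\delta$ so that the output error is below $\varepsilon$ and every $\tilde u,\tilde u'$ has a positive last coordinate.

Now restore $\Gamma$. When $a=0$, it contributes nothing and no zeroing is needed. Let $a\ge1$, so that $\tilde u,\tilde u'$ are nonnegative and nonzero. On the support of $c_{l+1}$, both $\Gamma(g,X_a)$ and $\Gamma(g,Y_b)$ vanish. On any other slot $g\ne Z_0$, at least one is negative, so each pre-activation receives a strictly negative multiple of $K$. By finiteness, a single large $K$ makes the true run equal the auxiliary run on all strings. ∎

#### A.2.3 Looped models can exploit repeated layers

**Lemma A.5 (Programmable MLP).** Let $F_1,\dots,F_G:\mathbb R^D\to\mathbb R^D$ be one-hidden-layer ReLU networks with $Q$ neurons in total. Let $\mathcal Y\subset\mathbb R^D$ be bounded, and let $g_0,\dots,g_{T-1}\in[G]$. There are an MLP with $Q+O(G+D)$ neurons and vectors $\gamma_0,\dots,\gamma_T\in\mathbb R^3$ such that
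$$(\mathsf{id}+\mathsf{FF})(y,\gamma_t)=(F_{g_t}(y),\gamma_{t+1})\qquad\text{for all }y\in\mathcal Y,\ t<T.$$

*Proof.* Put $g_T=1$ and $\Delta=2G+2$. Define
$$\tau_t=\sum_{i=t+1}^T2g_i\Delta^{t-i}\in[0,1),\qquad\gamma_t=(g_t,g_t^2,\tau_t).$$
Then $\Delta\tau_t=2g_{t+1}+\tau_{t+1}$. On each of the disjoint intervals $\Delta\tau_t\in[2g,2g+1]$, the vector $\gamma_{t+1}$ is thus affine in $\tau_t$. Interpolating between the intervals gives a continuous piecewise linear map, computable with $O(G)$ neurons.

Treat the output bias of $F_g$ as an extra neuron with pre-activation 1. Subtract $K(g_t-g)^2$, which is affine in $\gamma_t$, from every pre-activation of $F_g$. For large $K$, only the neurons of $F_{g_t}$ can be active on $\mathcal Y$, and they are unchanged. Another $2(D+3)$ neurons cancel the skip connection. ∎

*Proof of Theorem 2.3.* In each case we describe the attention heads and a sequence of instructions $F_g$. The intended run visits finitely many states, since there are finitely many strings. Lemma A.5 then implements the instructions, with $\gamma_0$ placed in the position embeddings.

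(i) The state is $(x,o_1,\dots,o_R)$, with all $o_r$ initially zero. The heads of the $r$-th distinct layer read $x$ and write to $o_r$. That layer's instruction outputs $((\mathsf{id}+\mathsf{FF}_r)(x+o_r),0,\dots,0)$, using $2d+d_{\rm FF}$ neurons.

(ii) Index the distinct layers by $(a,b)\in[S]\times[\lceil R/S\rceil]$, giving unused pairs zero weights. Stack the heads of each layer into matrices $W_Q^{ab},W_K^{ab},W_V^{ab},W_O^{ab}\in\mathbb R^{Hk\times d}$.

The state has fields $x\in\mathbb R^d$ and $y_Q,y_K,y_V,o\in\mathbb R^{Hk}$, together with $S$ slots $(x_a,o_a,f_a)\in\mathbb R^{d+Hk+1}$. Head $h$ uses the $h$-th segments of $y_Q,y_K,y_V$ as its query, key and value. It writes to the $h$-th segment of $o$.

There are four kinds of instruction. Each sets to zero every field it does not assign.

- $\mathsf{Store}_a$ sets $(x_a,o_a,f_a)\leftarrow(x,o,1)$.
- $\mathsf{Project}_b$ sets $x\leftarrow\sum_ax_a$ and $y_\ast\leftarrow\sum_aW_\ast^{ab}x_a$ for $\ast\in\{Q,K,V\}$.
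- $\mathsf{Feed}_b$ sets $x_a\leftarrow z+W_2^{ab}\eta+\beta_2^{ab}$ for every $a$, where
$$z_a=x_a+(W_O^{ab})^\top o_a,\qquad z=\sum_az_a,\qquad\eta=\operatorname{relu}\Big(\sum_a(W_1^{ab}z_a+f_a\beta_1^{ab})\Big).$$
- $\mathsf{Fetch}_a$ sets $x\leftarrow x_a$.

There are $O(R/S)$ instructions, each with $O(\bar w)$ neurons. In particular, $\mathsf{Feed}_b$ needs neurons only for $z$ and $\eta$. This gives the stated sizes.

To apply layer $(a,b)$ to a state in which only $x$ is nonzero, run
$$\mathsf{Store}_a,\quad\mathsf{Project}_b,\quad\mathsf{Store}_a,\quad\mathsf{Feed}_b,\quad\mathsf{Fetch}_a.$$
Each $\mathsf{Store}_a$ leaves only slot $a$ occupied, so the sums that follow it use only the weights of layer $(a,b)$. Attention runs before every instruction, but $y_V=0$ except before the third. At that point attention writes the target's head outputs to $o$. The fourth instruction puts the layer's output in $x_a$. The fifth moves it to $x$ and clears everything else. ∎

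#### A.2.4 More loops cannot beat the square root

*Proof of Theorem 2.4.* Let $n_1=\lfloor(d-2)/2\rfloor\ge d/5$. We distinguish two cases.

- If $Hk\ge d_{\rm FF}$, a *unit* is a head. Put $U=(R-2)H$ and $n_2=\min(k,n_1)\ge k/5$.
- Otherwise a unit is an MLP neuron. Put $U=(R-2)d_{\rm FF}$ and $n_2=1$.

In both cases,
$$M:=Un_1n_2\ge(R-2)\,d\,(Hk+d_{\rm FF})/50.$$

**The inputs.** The embedding has fields $y\in\mathbb R^{n_1}$ and $z\in\mathbb R^{n_2}$, a scalar address, and a scalar output. Position embeddings are zero.

For each $(i,j,\rho)\in[n_1]\times[n_2]\times\{0,\dots,U-1\}$, form a string of length $n=n_{\max}=2+\lceil\log_2U\rceil$. Its first token has $z=e_j$, and its last has $y=e_i$. The middle tokens hold the terms of the binary expansion of $\rho$ in their address fields, each term being zero or a power of two. All other coordinates are zero. This takes at most $n_1+n_2+n$ different tokens.

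**The targets.** In the first layer, one uniform head adds $n$ times the average address to the address field. The last position then has address $\rho$. The next $R-2$ layers contain the units $\nu=0,\dots,U-1$. Each unit writes only to the output field and never reads it. All other weights are zero, so there are at most $R$ distinct layers.

Unit $\nu$ has a parameter $\Theta_\nu\in\mathbb R^{n_1\times n_2}$. Fix a large $\lambda>1$. A neuron computes $\operatorname{relu}(\Theta_\nu^\top y+\lambda(\rho-\nu))$. A head has key $z$, value $\mathbf 1^\top z$, and query
$$\Theta_\nu^\top y+\big(\lambda\rho+(\ln(n-1)-\lambda\nu)\mathbf 1^\top y\big)\mathbf 1.$$
At the last position, this head gives the first token the logit $\Theta_\nu(i,j)+\lambda(\rho-\nu)+\ln(n-1)$. The other $n-1$ tokens have logit and value zero.

In both cases, the final output field is therefore
$$O_{ij\rho}(\Theta)=\sum_\nu\varphi\big(\Theta_\nu(i,j)+\lambda(\rho-\nu)\big),$$
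where $\varphi$ is the ReLU or the logistic function. The output layer makes this the log-odds between two fixed tokens.

Consider the point at which every entry of $\Theta$ is 1. Near it, $O:\mathbb R^M\to\mathbb R^M$ is smooth. Its Jacobian there is block diagonal, with blocks $[\varphi'(1+\lambda(\rho-\nu))]_{\rho,\nu}$. For the ReLU, these blocks are triangular with unit diagonal. For the logistic function, they tend to $\varphi'(1)I$ as $\lambda\to\infty$. By the inverse function theorem, the image of $O$ contains a nonempty open set $\Omega\subset\mathbb R^M$.

**The simulators.** Fix a looped architecture with $P<M$ parameters. The map from its weights to its log-odds on the $M$ strings is definable in $(\mathbb R,<,+,\cdot,\exp)$. This structure is o-minimal (Wilkie, 1996). In an o-minimal structure, a definable map does not increase dimension, and a definable set has the same dimension as its closure (van den Dries, 1998, Chapter 4). The closure of the image therefore has dimension at most $P$, and is nowhere dense in $\mathbb R^M$.

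There are countably many choices of sizes and loop count. By the Baire category theorem, some point of $\Omega$ lies outside all these closures. Choose a target that realizes this point. Its output probabilities are positive, so simulation in the limit would imply convergence of the log-odds. Hence no architecture with fewer than $M$ parameters simulates it in the limit. ∎

*Proof of Corollary 2.5.* A one-layer simulator, whose sizes we mark with primes, has $O(d'(d'_{\rm FF}+H'k'+|\mathcal V|+n_{\max}))$ parameters.

(i) Apply Theorem 2.4 with $d=d_{\rm FF}=k=w$. This gives
$$Hw'^2+w'\big(w+\log(RHw)\big)=\Omega(RHw^2).$$
Since $w+\log(RHw)=O(Hw\sqrt R)$, it follows that $w'=\Omega(w\sqrt R)$.

(ii) Apply it with $d=d_{\rm FF}=Hk=\bar w$. This gives
$$d'(\bar w'+\bar w+\log R)=\Omega(R\bar w^2).$$
Since $d'\le\bar w'$ and $\bar w+\log R=O(\bar w\sqrt R)$, we get $\bar w'=\Omega(\bar w\sqrt R)$. Hence $\bar w+\log R=O(\bar w')$, and so $d'\bar w'=\Omega(R\bar w^2)$. ∎
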